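\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\FD}{FD}
\DeclareMathOperator{\SFD}{SFD}
\DeclareMathOperator{\MMD}{MMD}

\title{On Proving That the Fisher Divergence Between Posteriors\\ Is a Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wynne2025} characterises what a Bayesian posterior reveals about its training data by showing that the Fisher divergence between two posteriors is half a squared maximum mean discrepancy between their data sets. This note proves that theorem at full strength by applying one signed sum to both arguments of the kernel. The proof needs no term-by-term expansion, function space, mean embedding or square-integrability hypothesis. It is simpler than the published proof. Its algebra is that of an identity of \citet{Campbell2019}, however, and over a proof built from their identity the saving is only technical.
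\end{abstract}

\section{Introduction}\label{sec:intro}
An adversary holding samples from a posterior can search for weighted pseudo-data that would have produced the same posterior. Such a search cannot always find the true data. When the mean of a Gaussian with known variance is being inferred, for instance, the data sets $\{0,2\}$ and $\{1,1\}$ lead to identical posteriors. Which differences between data sets can the search detect?

The main theorem of \citet[Theorem 3.4]{Wynne2025} gives the answer when the search minimises the Fisher divergence (FD). The objective is then half a squared maximum mean discrepancy (MMD), with a kernel built from gradients of the log-likelihood. This note concerns the proof of that theorem and contains the following.
\begin{itemize}
\item A proof from the definitions, which uses only that finite sums commute with gradients, inner products and integrals.
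\item A comparison with the other available proofs, stating what is saved and what is not.
\item The non-Bayesian and sliced versions of the theorem, by the same argument.
\end{itemize}

Section~\ref{sec:bayes} contains the proof and the comparison. Section~\ref{sec:nonbayes} treats non-Bayesian models and Section~\ref{sec:conclusion} concludes. The sliced version is in the Appendix.

\subsection{Existing Work}\label{subsec:existing}
Three routes to the theorem can be found in, or readily assembled from, the literature.

The first is the published proof of \citet{Wynne2025}. It computes the difference of the two scores, expands its squared norm into three double sums, integrates them and matches each with a term of the MMD.

The second uses feature maps. Wynne points out that $\bx\mapsto\nabla_\theta\log l(\cdot,\bx)$ is a feature map into an $L^2$ space. The theorem therefore follows from the score difference and the mean embedding formula for the MMD \citep{Gretton2012}, and the non-Bayesian version is proved this way in Wynne's paper.

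The third, and the simplest known to me, comes from Bayesian coresets. \citet[Sections 4.2 and 5]{Campbell2019} place log-likelihoods in a Hilbert space whose inner product is the expected inner product of their gradients. They write the squared error of a coreset as $(w-1)^\top K(w-1)$, where $K$ is the Gram matrix. With the expectation taken under the posterior, this is in effect the theorem for pseudo-data chosen among the training points. Listing the data and pseudo-data together extends it to arbitrary pseudo-data.

The proof below takes the cancellation of the prior from Wynne and shares its use of signed coefficients with Campbell and Broderick. Writing the squared MMD as one double integral against a signed measure, and then inserting an integral formula for the kernel, is a standard device. See \citet[Section 2]{Sriperumbudur2010}, where it is applied to translation-invariant kernels.

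Related identities connect the MMD with Bayes Hilbert space distances \citep[Theorem 4]{Wynne2023} and with gradient matching in dataset condensation \citep{Chen2025}. \citet[Proposition 2]{Odnoblyudova2026} write an empirical Fisher divergence between posteriors as a quadratic function of hyperparameters such as likelihood weights.

\subsection{Preliminaries}
The notation follows \citet{Wynne2025}.

\medskip\noindent\textbf{General notation:} The training data are $\bX=\{\bx_n\}_{n=1}^N$ and the pseudo-data are $\bZ=\{\bz_m\}_{m=1}^M$. The weights $w\in\bbR^M$ may have either sign. The associated un-normalised measures are
\[
P_\bX=\sum_{n=1}^N\delta_{\bx_n},\qquad P_{w,\bZ}=\sum_{m=1}^M w_m\delta_{\bz_m},\qquad \mu=P_\bX-P_{w,\bZ}.
\]
The symbol $\bbE$ denotes integration against the measure in its subscript. In particular, $\bbE_\mu[f(\bx)]=\sum_n f(\bx_n)-\sum_m w_mf(\bz_m)$ is a finite sum. Norms and inner products are those of $\bbR^d$.

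\medskip\noindent\textbf{Bayesian model notation:} A prior density $\pi_0$ on $\Theta\subset\bbR^d$ and a likelihood $l$ give the posteriors
\begin{equation}\label{eq:post}
\pi_\bX(\theta)\propto\pi_0(\theta)\prod_{n=1}^N l(\theta,\bx_n),\qquad
\pi_{w,\bZ}(\theta)\propto\pi_0(\theta)\prod_{m=1}^M l(\theta,\bz_m)^{w_m}.
\end{equation}
Their Fisher divergence \citep{Hyvarinen2005} is
\begin{equation}\label{eq:FD}
\FD(\pi_\bX,\pi_{w,\bZ})=\frac12\int_\Theta\lVert\nabla_\theta\log\pi_\bX-\nabla_\theta\log\pi_{w,\bZ}\rVert^2\dd\pi_\bX .
\end{equation}

\medskip\noindent\textbf{Maximum mean discrepancy:} The definition used by Wynne, and here, is
\begin{equation}\label{eq:MMD}
\MMD_k(P,Q)^2=\bbE_{P\times P}[k]+\bbE_{Q\times Q}[k]-2\,\bbE_{P\times Q}[k].
\end{equation}

\medskip\noindent\textbf{Regularity:} The original statement lists no regularity conditions, and here it is assumed only that its expressions are defined. Thus $\log\pi_0$ and $\log l(\cdot,\bx)$, for $\bx$ in $\bX$ or $\bZ$, are differentiable at $\pi_\bX$-almost every $\theta$. The integrals giving the required values of $k$ exist, though they may be infinite, and the finite sum \eqref{eq:MMD} does not contain both $+\infty$ and $-\infty$ (with $0\cdot\infty=0$). This is the usual condition under which a finite sum of Lebesgue integrals equals the integral of the sum.

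\section{Characterising Reconstruction from Bayesian Posteriors}\label{sec:bayes}
This section proves the theorem and then compares the proof with the three routes of Subsection~\ref{subsec:existing}.

\subsection{Proof of the Characterisation}
The one observation needed can be seen in a model where everything is explicit.

\begin{example}[Gaussian mean location]\label{ex:gauss}
Take $\pi_0=N(0,I)$ and $l(\theta,\bx)=\exp(-\frac12\lVert\theta-\bx\rVert^2)$, so that $\nabla_\theta\log l(\theta,\bx)=\bx-\theta$. The two posterior scores are $\sum_n\bx_n-(N+1)\theta$ and $\sum_m w_m\bz_m-(\sum_m w_m+1)\theta$. Their difference is $\bbE_\mu[\bx-\theta]$. So $\bbE_\mu$ turns the score of a single observation into the score difference in \eqref{eq:FD}.
\end{example}

The same holds in every model. The kernel below contains the score of a single observation twice, so it is enough to apply $\bbE_\mu$ twice.

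\begin{theorem}[Wynne, 2025, Theorem 3.4]\label{thm:main}
For any $\bX$, $\bZ$ and $w$, the posteriors \eqref{eq:post} satisfy
\[
\FD(\pi_\bX,\pi_{w,\bZ})=\frac12\MMD_k(P_\bX,P_{w,\bZ})^2,
\]
where
\begin{equation}\label{eq:k}
k(\bx,\bx')=\int_\Theta\langle\nabla_\theta\log l(\theta,\bx),\nabla_\theta\log l(\theta,\bx')\rangle\dd\pi_\bX(\theta).
\end{equation}
\end{theorem}

\begin{proof}
Put $r=\log\pi_\bX-\log\pi_{w,\bZ}$. The prior cancels, leaving $r(\theta)=\bbE_\mu[\log l(\theta,\bx)]$ plus a constant, so
\begin{equation}\label{eq:score}
\bbE_\mu[\nabla_\theta\log l(\theta,\bx)]=\nabla_\theta r(\theta).
\end{equation}
Since $k$ is symmetric, \eqref{eq:MMD} is the result of applying $\bbE_\mu$ to each argument of $k$. These finite sums pass inside the integral and the inner product in \eqref{eq:k}, and \eqref{eq:score} gives
\[
\MMD_k(P_\bX,P_{w,\bZ})^2=\bbE_{\mu\times\mu}[k]=\int_\Theta\langle\nabla_\theta r,\nabla_\theta r\rangle\dd\pi_\bX=2\FD(\pi_\bX,\pi_{w,\bZ}).\qedhere
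\]
\end{proof}

\subsection{Comparison of Proofs}
All the routes need the score difference \eqref{eq:score}. They differ in what comes after it.

The published proof keeps the two data sets apart, so it has three double sums to produce, integrate and identify. Above, the data enter only through $\mu$, and a single substitution replaces those steps.

The feature map proof is short on the page because it quotes the equality of \eqref{eq:MMD} with the squared distance between mean embeddings. That equality is proved by the same three-term expansion, and it is needed here for signed, un-normalised measures. The proof above quotes no result about kernels.

The coreset route already avoids the three-term expansion. It first makes the log-likelihoods into vectors of a Hilbert space, which requires every gradient to be square-integrable, and then uses bilinearity in that space. The proof above uses bilinearity in $\bbR^d$, under the integral sign, so the space and its hypothesis are not needed. The hypothesis can fail in elementary models.

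\begin{example}[Coin tossing]\label{ex:coin}
Take the uniform prior on $(0,1)$, the likelihood $l(\theta,x)=\theta^x(1-\theta)^{1-x}$ and $\bX=\{1,0,0\}$. Then $\pi_\bX(\theta)=12\,\theta(1-\theta)^2$. The observations $1$ and $0$ have scores $1/\theta$ and $-1/(1-\theta)$, so
\[
k(0,0)=6,\qquad k(0,1)=-6,\qquad k(1,1)=+\infty.
\]
No Hilbert space has these numbers as inner products. Nevertheless, for $\bZ=\{0\}$ and $w=1$ the sum \eqref{eq:MMD} is defined, and the proof above shows that both sides of the theorem equal $+\infty$.
\end{example}

This last saving is small. In every additional case covered, a diagonal term of \eqref{eq:MMD} is infinite, and hence so are both sides. \textbf{When the kernel is finite, the proof above and the coreset route perform the same algebra, and I have not found a proof that improves on that algebra.} The next example indicates why there is little room to do so.

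\begin{example}[Gaussian mean location continued]
In Example~\ref{ex:gauss} let $\bX=\{\mathbf 0\}$, so that $\pi_\bX=N(0,I/2)$ and $k(\bx,\bx')=\langle\bx,\bx'\rangle+d/2$. Take any points $\bz_1,\dots,\bz_M\in\bbR^d$ with any weights, and add one further pseudo-point at $\mathbf 0$ with weight $1-\sum_{m=1}^M w_m$. Then $\mu$ has total mass zero, so the constant $d/2$ contributes nothing to the MMD and the score difference is $-\sum_{m=1}^M w_m\bz_m$. Theorem~\ref{thm:main} becomes
\[
\Bigl\lVert\sum_{m=1}^M w_m\bz_m\Bigr\rVert^2=\sum_{m=1}^M\sum_{m'=1}^M w_mw_{m'}\langle\bz_m,\bz_{m'}\rangle .
\]
This is exactly the use of bilinearity made in the proof. That step is therefore a special case of the theorem, and every proof of the theorem also establishes it.
\end{example}

\section{Characterising Reconstruction from Non-Bayesian Models}\label{sec:nonbayes}
The proof used no property of the measure against which $\theta$ is integrated, so it also applies to a point mass at a trained parameter $\theta^*$. In this section $l$ is a loss and $R$ is a regulariser, both differentiable at $\theta^*$. Write $\calL(\theta,\bX)=\sum_n l(\theta,\bx_n)+R(\theta)$ and $\calL(\theta,w,\bZ)=\sum_m w_ml(\theta,\bz_m)+R(\theta)$.

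\begin{theorem}[Wynne, 2025, Theorem 4.3]
With $k(\bx,\bx')=\langle\nabla_\theta l(\theta^*,\bx),\nabla_\theta l(\theta^*,\bx')\rangle$,
\[
\MMD_k(P_\bX,P_{w,\bZ})=\lVert\nabla_\theta\calL(\theta^*,\bX)-\nabla_\theta\calL(\theta^*,w,\bZ)\rVert .
\]
\end{theorem}

\begin{proof}
The regulariser cancels, so the vector inside the norm is $g=\bbE_\mu[\nabla_\theta l(\theta^*,\bx)]$. Applying $\bbE_\mu$ to each argument of $k$ gives $\MMD_k(P_\bX,P_{w,\bZ})^2=\langle g,g\rangle$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}
Wynne's characterisation follows from summing the definition of the kernel against $P_\bX-P_{w,\bZ}$ in each argument. This removes the term-by-term expansion of the published proof and the function space of the other two routes, while keeping the bilinearity already used by Campbell and Broderick.

The only property of the model that enters is that the score difference is linear in $\mu$. Adding noise to $\theta$ destroys this linearity in general, so the de-noising objectives that \citet{Wynne2025} leaves for future work would need a further idea.

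\appendix
\section{Sliced Fisher Divergence}
Let $p$ be a distribution on $\bbR^d$ and let $r=\log\pi_\bX-\log\pi_{w,\bZ}$ as before. The sliced Fisher divergence and its kernel are
\begin{align*}
\SFD(\pi_\bX,\pi_{w,\bZ})&=\frac12\int\langle v,\nabla_\theta r(\theta)\rangle^2\dd(\pi_\bX\times p)(\theta,v),\\
k_p(\bx,\bx')&=\int\langle v,\nabla_\theta\log l(\theta,\bx)\rangle\,\langle v,\nabla_\theta\log l(\theta,\bx')\rangle\dd(\pi_\bX\times p)(\theta,v).
\end{align*}
For standard normal $p$, the following is Proposition A.1 of \citet{Wynne2025}.

\begin{proposition}
Whenever the right-hand side is defined, $\SFD(\pi_\bX,\pi_{w,\bZ})=\frac12\MMD_{k_p}(P_\bX,P_{w,\bZ})^2$.
\end{proposition}

\begin{proof}
Apply $\bbE_\mu$ to each argument of $k_p$. By \eqref{eq:score}, each factor of the integrand becomes $\langle v,\nabla_\theta r(\theta)\rangle$.
\end{proof}

\end{document}
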